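# On the Noise Tolerance of Overfitted Two-Layer Neural Tangent Kernel Models with Arbitrary Initial Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the choice of initial weights can reduce the effect of label noise on the min $\ell_2$-norm overfitting solution of the two-layer neural tangent kernel (NTK) model with bias-free ReLU. The inputs are uniform on the sphere, and the dimension $d$ is fixed. For every $d\ge3$, we construct data-independent initial weights, with a number of neurons $p$ nearly linear in the sample size $n$, for which overfitting is benign: noise of variance $\sigma^2$ adds only $O(\sigma^2/\sqrt{\ln n})$ to the test error. We then prove that a logarithmic rate cannot be avoided. For every choice of initial weights, the noise adds at least $\sigma^2(\ln p)^{-O_d(1)}$.

## 1 Introduction

A model that fits noisy labels exactly can still have a vanishing test error. For linear regression, such *benign overfitting* occurs when a few strong features carry the signal and many weak features absorb the noise (Bartlett et al., 2020; Muthukumar et al., 2020). In fixed input dimension, however, standard kernels do not behave this way. Interpolation is inconsistent for the Laplace kernel, for a range of Sobolev norms, and for standard infinite-width ReLU NTKs (Rakhlin & Zhai, 2019; Buchholz, 2022; Haas et al., 2023; Karhadkar et al., 2026).

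In this paper, we consider the finite-width NTK model of Ju, Lin and Shroff (2021). For i.i.d. uniform initial directions and $p\gtrsim n^{2(d-1)}$ up to a lower-order factor, they bound the error caused by a noise vector $\epsilon$ by $\|\epsilon\|_2$ times a factor of at least $n^{d-1/2}$. Their experiments suggest that the true effect neither grows with $n$ nor vanishes with $p$, and they leave a better estimate open. Their model is defined for any initial weights. We therefore ask how small the effect of noise can be made when the initial weights are free and everything else is kept.

Our results give two insights. First, *the initialization alone can make overfitting benign* (Theorem 1). We place the neurons on random great circles, in clusters with relative angles $1,\frac12,\frac13,\dots$. Each neuron is still uniformly distributed, so only independence is given up.

Second, *no initialization of polynomial width achieves more than a logarithmic rate* (Theorem 2). This lower bound assumes nothing about the positions of the neurons or the spectrum of the kernel.

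The closest construction is that of Haas et al. (2023), who obtain benign overfitting in fixed dimension by adding a spike to the kernel, or an oscillation to the activation function. The idea of using the initialization appears in Park et al. (2025), who obtain what they call almost benign overfitting from a localized initialization. In our model, interpolation is exact and a neuron cannot be localized, since it is always active on a whole hemisphere. Theorem 2 shows that this restriction has a real cost, because spiked kernels attain polynomial rates.

The closest lower bounds are of two kinds. Li et al. (2024) exclude polynomial rates for a fixed kernel under spectral assumptions, and the inconsistency results above assume a Sobolev norm. They do not cover arbitrary weights that change with $n$, and Theorem 1 shows that inconsistency is false in that generality. Bounds for general feature maps (Holzmüller, 2021) have order $n/(dp)$, which is polynomially small already at $p=n^{1.01}$. Theorem 2 replaces this power of $p$ by a power of $\ln p$.

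## 2 Problem Setup

Let $\mu$ be the uniform distribution on the unit sphere $\mathcal S\subset\mathbb R^d$. The inputs $X_1,\dots,X_n$ are i.i.d. from $\mu$, and $y_i=f(X_i)+\epsilon_i$. The noise is independent of everything else, with mean zero and covariance $\sigma^2I$.

The initial weights $V_0=(v_1,\dots,v_p)$ are independent of the training data. Only their directions matter, so we take $v_j\in\mathcal S$. Repetitions are allowed. The gate vector and the NTK feature vector of an input $x$ are

$$\xi_x=\big(\mathbf 1_{\{v_j^Tx>0\}}\big)_{j\le p},\qquad h_x=\xi_x\otimes x\in\mathbb R^{dp}.$$

Let $\Sigma=\int h_xh_x^T\,d\mu$, and let $H$ have rows $h_{X_i}^T$. When $\operatorname{rank}H=n$, the min $\ell_2$-norm overfitting solution is

$$\hat f(x)=u(x)^Ty,\qquad u(x)=(HH^T)^{-1}Hh_x .$$

When $\operatorname{rank}H<n$, noise with a density almost surely cannot be fitted. The test error $\mathrm{MSE}=\int(\hat f-f)^2d\mu$ satisfies

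$$\mathsf E_\epsilon\,\mathrm{MSE}=\int\Big(\sum_iu_i(x)f(X_i)-f(x)\Big)^2d\mu+\sigma^2\mathcal N,\qquad \mathcal N:=\int\|u(x)\|^2d\mu. \tag{1}$$

We call $\mathcal N$ the *noise gain*. Note that $\|u(x)\|$ is the best possible coefficient of $\|\epsilon\|_2$ in a noise bound at $x$ of the type proved by Ju et al.

Following them, we call $f$ *learnable* if, almost everywhere,

$$f(x)=\int x^Tz\,\frac{\pi-\arccos(x^Tz)}{2\pi}\,dg(z)$$

for a signed measure $g$ of finite total variation $\|g\|_1$.

## 3 Initial Weights and Generalization Performance

**Theorem 1.** *Let $d\ge3$ and $\alpha\in(0,1/8]$. There are $c,C>0$, depending only on $d$ and $\alpha$, such that the following holds for all large $n$. The random $V_0$ of Section 4 has $p\le n^{1+\alpha}$, and each $v_j$ is uniform on $\mathcal S$. There is an event $\mathcal E$, determined by $V_0$ and the inputs, with $\Pr(\mathcal E)\ge1-Cn^{-c}$, on which $\operatorname{rank}H=n$. For every learnable $f$,*

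$$\mathsf E\big[\mathbf 1_{\mathcal E}\,\mathrm{MSE}\big]\le\underbrace{C\|g\|_1^2\,n^{-\alpha/2}}_{\text{Term 1}}+\underbrace{\frac{C\sigma^2}{\sqrt{\ln n}}}_{\text{Term 2}} .$$

**Theorem 2.** *Let $d\ge2$. There are $c,C>0$, depending only on $d$, such that for every $n\ge1$, every $p\ge2$ and every $V_0$,*

$$\Pr_X\Big\{\operatorname{rank}H=n\ \text{ and }\ \mathcal N<c\,(\ln p)^{-6(d^3+d+1)}\Big\}\le\frac{C}{\ln p}.$$

These theorems have the following implications.

**(i) The effect of noise can vanish.** Both terms in Theorem 1 tend to zero. Thus the test error tends to zero in probability for every learnable function, although all noisy labels are fitted.

**(ii) The speed is logarithmic.** At polynomial width, the smallest achievable noise gain is $(\ln n)^{-\Theta(1)}$. By (1), the lower bound applies to every ground-truth function, including $f=0$.

**(iii) More neurons help very little.** Reaching test error $\sigma^2n^{-a}$ with high probability, for any $a>0$, requires $p\ge\exp(n^{\Omega(1)})$.

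*Remark 1.* The two exponents of the logarithm do not match, and we have not determined the optimal one. Theorem 1 is asymptotic, and its constants are far too large for practical sample sizes.

## 4 Which Initial Weights Make Overfitting Benign?

Let $\beta>0$ be a small absolute constant, fixed in Appendix D. Set

$$\omega=(\ln n)^{-1/2},\quad k=\lfloor n^\alpha\rfloor,\quad L=\lceil k^\beta\rceil,\quad r=L^{20}\Big\lceil\frac{\omega n}{kL^{20}}\Big\rceil,\quad k_0=\lceil\ln n\rceil,\quad r_0=\Big\lceil\frac{nk}{L^{40}}\Big\rceil .$$

Draw $k+k_0$ independent, uniformly random orthonormal triples $(e_l,e_l',e_l'')$. The $l$-th great circle is $v_l(\varphi)=-e_l\sin\varphi+e_l'\cos\varphi$.

- On each of $k$ **main circles**, place $r$ clusters. Cluster $s\in\{0,\dots,r-1\}$ has $L$ neurons, at the angles
$$\varphi=\frac\pi r\Big(s+\frac1j\Big),\qquad j=1,\dots,L .$$
- On each of $k_0$ **auxiliary circles**, place neurons at the angles $\pi j/r_0$, $j=1,\dots,r_0$.

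Then $p=krL+k_0r_0\le n^{1+\alpha}$ for large $n$, and each neuron is uniform on $\mathcal S$.

The following heuristic explains the design. The average gates of the clusters give about $kr$ strong features. Inside a cluster, an input at relative position $t$ separates about $1/t$ neurons from the rest. Every dyadic range of $t$ therefore carries the same energy, which gives about $kr\ln L$ weak features of equal strength. For Gaussian features, the noise gain would be of order

$$\frac{kr}{n}+\frac{n}{kr\ln L},$$

and our choice $kr\approx\omega n$ balances the two terms. The auxiliary circles serve only to keep $HH^T$ away from singularity.

## 5 Proof Sketch of Theorems 1 and 2

Both proofs use one inequality, which bounds the value of the model at a point by its $L^2$ norm and its parameter norm.

Call the $2p$ points $\pm v_j$ *atoms*, counted with multiplicity. For $\delta\in\{1,\frac12,\frac14,\dots\}$, fix a maximal $\delta$-separated set $\mathcal Z_\delta\subset\mathcal S$. Let $\mathcal B(z,s)$ be the closed Euclidean ball of radius $s$ in $\mathcal S$. We ignore the null set of inputs orthogonal to an atom.

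**Definition 1.** The *minority count* $m_{z,\delta}(x)$ is the smaller of the numbers of atoms $v\in\mathcal B(z,6\delta)$ with $v^Tx>0$ and with $v^Tx<0$. For $\gamma>0$, let

$$\Gamma_{\delta,\gamma}(x)=\sum_{z\in\mathcal Z_\delta}\min\{m_{z,\delta}(x),\,\gamma/\delta\}.$$

**Proposition 3.** *Let $\delta_0=2^{-\ell}$ with $\ell\ge1$, and suppose $m_{z,\delta_0}(x)\le\gamma/\delta_0$ for all $z\in\mathcal Z_{\delta_0}$. Then, for all $a\in\mathbb R^{dp}$,*

$$(a^Th_x)^2\le C\ell\Big(\gamma+\sum_{\delta_0\le\delta\le1}\Gamma_{\delta,\gamma}(x)\Big)\Big(\|a\|^2+\frac{a^T\Sigma a}{\gamma}\Big).$$

The next proposition says that the minority counts are usually small wherever an $n$-dimensional subspace approximates $h_x$ well.

**Proposition 4.** *Let $B=2(d^3+d+1)$, and let $\zeta$ be a power of $2$ below a constant depending on $d$. Let $W\subset\mathbb R^{dp}$ be a subspace of dimension at most $n$, let $t>0$, and put $\gamma=\zeta^Bt/n$. For every dyadic $\delta\le1$,*

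$$\mu\big\{x:\operatorname{dist}(h_x,W)^2\le t,\ \ \Gamma_{\delta,\gamma}(x)>\zeta t\big\}\le C\zeta .$$

For Theorem 2, we take $x=X_i$ and let $W$ be the span of the other rows of $H$. The two propositions then show that $u_i$, which equals $1$ at $X_i$, cannot have a very small $L^2$ norm. See Appendices B and C.

For Theorem 1, take $V_0$ from Section 4 and set

$$\lambda=\frac k{L^{43}},\qquad\gamma=\frac{kL^8}{n},\qquad M=k\sum_{j=1}^{L-1}\frac{L-j}{L(j+1)}=k\,(\ln L+O(1)).$$

Appendix D defines an event $\mathcal G$, depending only on $V_0$, on which the circles are well spread. We first prove bounds that lose powers of $L$.

**Proposition 5.** *There is an event $\mathcal E\subset\mathcal G$ with $\Pr(\mathcal E)\ge1-C/L$ on which*

$$HH^T\succeq\lambda I,\qquad\Sigma\preceq\tfrac2n(H^TH+n\gamma I),\qquad h_x^T(H^TH+n\gamma I)^{-1}h_x\le1\ \text{ for a.e. }x .$$

Now add an independent test input $X_0$. Let $K$ be the Gram matrix of $h_{X_0},\dots,h_{X_n}$, and let $\Theta=(K+\lambda I)^{-1}$.

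**Proposition 6.** *(i) $\mathsf E\big[\mathbf 1_{\mathcal G}\|M\Theta-I\|_F^2\big]\le C\omega n$. (ii) For some constant $c_0>0$, $\Pr\{\mathcal G,\ M\Theta_{00}<c_0\}\le CL^{-19}$.*

The off-diagonal entries in row $0$ of $\Theta$, divided by $-\Theta_{00}$, are a regularized version of $u(X_0)$. Proposition 6 makes them small for most test inputs, and Proposition 5 controls the remaining inputs.

The main difficulty is that $n$ exceeds the number of strong features by a factor of only $\sqrt{\ln n}$. This is too little for matrix Chernoff bounds. We use a leave-one-out resolvent argument instead. See Appendices D to G.

## 6 Conclusions

For the overfitted bias-free two-layer NTK model with $d\ge3$, a suitable initialization makes the effect of noise vanish, and at polynomial width it can vanish only logarithmically. Two questions remain. The first is whether the exponent $1/2$ in Theorem 1 is optimal. The second is whether any initialization is benign for $d=2$, where there is only one great circle.

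## A Extra Notations and Supporting Results

Constants $c,C$ depend only on $d$, and from Appendix D on also on $\alpha$. Unmarked integrals are with respect to $\mu$.

If $\Psi_l$ is the degree-$l$ harmonic component of $\Psi$, let $\|\Psi\|_{(s)}^2=\sum_l(1+l)^{2s}\|\Psi_l\|_2^2$. This norm is log-convex in $s$. For integer $s$, it is equivalent to the $L^2$ norm of the derivatives up to order $s$.

We use the following published results.

- **(R1)** The integral operators with kernels $|v^Tw|$ and $\mathbf 1_{\{v^Tw>0\}}$ act on degree-$l$ harmonics as scalars. For even $l$, the first scalar has modulus at least $c(1+l)^{-(d+2)/2}$. The second has modulus at most $C(1+l)^{-d/2}$ for all $l$ (Bach, 2017, Appendix D).
- **(R2)** The heat kernel of $\mathcal S$ at time $s\le1$ is at most $Cs^{-(d-1)/2}e^{-c\|v-w\|^2/s}$ (Li & Yau, 1986).
- **(R3)** If $Q\subset\mathbb R^{d-1}$ is a cube, $E\subset Q$ has volume at least $\theta|Q|$, and $P$ is a polynomial of degree less than $d$, then $\sup_Q|P|\le C\theta^{-(d-1)}\sup_E|P|$ (Brudnyi & Ganzburg, 1973). Applying this to the half of $E$ where $|P|$ is smallest gives $\int_EP^2\ge c\,\theta^{2d-1}|Q|\sup_QP^2$ for Lebesgue measure.
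- **(R4)** On a cube of side $\Delta$, the $L^2$ distance from a function to the polynomials of degree less than $d$ is at most $C\Delta^d$ times the $L^2$ norm of its $d$-th derivatives (Bramble & Hilbert, 1970).
- **(R5)** If $Y_i$ are i.i.d. positive semidefinite $q\times q$ matrices with mean $I$ and norm at most $U$, then $\sum_{i\le n}Y_i\succeq\frac n2I$ with probability at least $1-qe^{-n/(8U)}$ (Tropp, 2012).
- **(R6)** If $Z$ is a function of independent variables and $Z_i$ does not depend on the $i$-th one, then $\operatorname{Var}Z\le\sum_i\mathsf E(Z-Z_i)^2$ (Efron–Stein; see Boucheron et al., 2013).

**Lemma 7.** *Let $\mathcal Q$ be an integral operator with a nonnegative symmetric kernel whose row integrals are at most $\theta\le1/2$. If a bounded function $b$ satisfies $b\le b_0+\mathcal Qb+e$ with a constant $b_0\ge0$, then $\int\big(b-\frac{b_0}{1-\theta}\big)_+\le2\int|e|$.*

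*Proof.* The function $b'=(b-\frac{b_0}{1-\theta})_+$ satisfies $b'\le\mathcal Qb'+|e|$. Integrate both sides. ∎

## B Proof of Proposition 3

**Step 1: smooth the sign function.** Let $s(v)=\operatorname{sign}(v^Tx)$. For each $\delta$, take a smooth nonnegative partition of unity $(\chi_{z,\delta})_{z\in\mathcal Z_\delta}$, where $\chi_{z,\delta}$ is supported in $\mathcal B(z,2\delta)$ and has $j$-th derivatives of size $O(\delta^{-j})$. Let $s_{z,\delta}\in\{\pm1\}$ be a majority value of $s$ among the atoms in $\mathcal B(z,2\delta)$, and let $s_\delta=\sum_zs_{z,\delta}\chi_{z,\delta}$. Define

$$\psi_{z,\delta}(v)=(v^Tx)\,\chi_{z,\delta}(v)\,\big(s_{\delta/2}(v)-s_\delta(v)\big),$$

with $s$ in place of $s_{\delta/2}$ when $\delta=\delta_0$. The sum telescopes:

$$|v^Tx|=(v^Tx)s_1(v)+\sum_{\delta_0\le\delta\le1}\sum_z\psi_{z,\delta}(v).$$

All gradients below refer to the extensions that are positively homogeneous of degree one.

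**Step 2: estimate each term.** Suppose $s_\delta$ is not identically $s(v)$ near an atom $v\in\mathcal B(z,2\delta)$. Then $v$ belongs to the minority of one of $O(1)$ balls $\mathcal B(z',2\delta)\subset\mathcal B(z,6\delta)$. The same holds at scale $\delta/2$. Hence $\nabla\psi_{z,\delta}$ vanishes at all but $Cm_{z,\delta}(x)$ atoms.

If $m_{z,\delta}(x)>0$, then $|v^Tx|\le C\delta$ on the support of $\psi_{z,\delta}$. In that case $\|\nabla\psi_{z,\delta}\|\le C$ at the atoms. If also $\delta>\delta_0$, the $j$-th derivatives of $\psi_{z,\delta}$ are $O(\delta^{1-j})$.

Call $(z,\delta)$ *heavy* if $m_{z,\delta}(x)>\gamma/\delta$. No pair at scale $\delta_0$ is heavy. Suppose there are $N_\delta$ heavy pairs at scale $\delta$. By bounded overlap, the sum of their terms has squared $\|\cdot\|_{(j)}$ norm at most $CN_\delta\delta^{d+1-2j}$ for integers $j\le d+1$. By log-convexity, for $j=(d+2)/2$ the bound is $CN_\delta/\delta\le C\Gamma_{\delta,\gamma}(x)/\gamma$.

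Let $\Psi$ be the even part of $(v^Tx)s_1$ plus all heavy terms. Let $E$ be the even part of the sum of the other terms. Write $\Gamma=\sum_\delta\Gamma_{\delta,\gamma}(x)$. The atoms are symmetric, so Cauchy–Schwarz over the scales gives

$$|v^Tx|=\Psi+E,\qquad\|\Psi\|^2_{((d+2)/2)}\le C\ell\Big(1+\frac\Gamma\gamma\Big),\qquad\sum_j\|\nabla E(v_j)\|^2\le C\ell\,\Gamma .$$

**Step 3: return to the features.** By (R1), $\Psi(v)=\int|v^Tw|q(w)$ for an even function $q$ with $\|q\|_2\le C\|\Psi\|_{((d+2)/2)}$. Since $\int wq(w)=0$, differentiation gives $\nabla\Psi(v)=2\int\mathbf 1_{\{v^Tw>0\}}wq(w)$. We also have

$$\int\mathbf 1_{\{v^Tw>0\}}ww^T=\frac I{2d},\qquad\mathbf 1_{\{v^Tx>0\}}x=\frac12x+\frac12\nabla|v^Tx| .$$

Therefore

$$h_x=\int h_w\,\big(q(w)+d\cdot w^Tx\big)\,d\mu(w)+\tfrac12\big(\nabla E(v_j)\big)_{j\le p}.$$

Take the inner product with $a$ and apply Cauchy–Schwarz to both terms. ∎

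## C Proofs of Proposition 4 and Theorem 2

The scale-by-scale use of piecewise polynomials follows Birman and Solomyak (1967). Karhadkar et al. (2024) used the second operator in (R1) to bound NTK eigenvalues.

### C.1 Proof of Proposition 4

Put $\eta=\zeta^{2d^2+2}$, $\Delta=\delta/\eta$ and $\gamma'=\gamma\eta^{-d}=\zeta^2t/n$. If $\delta>\eta$, then $\Gamma_{\delta,\gamma}\le C\gamma\delta^{-d}\le C\gamma'\le\zeta t$ everywhere. So assume $\Delta\le1$.

The radial projections of the $2d$ faces of $[-1,1]^d$ cover $\mathcal S$, and it suffices to treat one face. Write $x=(w,1)/\|(w,1)\|$ with $w\in[-1,1]^{d-1}$. In these coordinates, $\mu$ is comparable to Lebesgue measure $|\cdot|$. Let $A$ be the set of $w$ with $\operatorname{dist}(h_x,W)^2\le t$.

**Step 1: cap the density of the atoms.** Give each atom weight one and assign it to a nearest point of $\mathcal Z_\delta$. If a cell has total weight above $\gamma/\delta$, scale its weights down to that total. Call the resulting measure $\nu$.

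Cells have diameter at most $2\delta$, so $\min\{m_{z,\delta}(x),\gamma/\delta\}\le\nu(\mathcal B(z,8\delta))$. Also, $m_{z,\delta}(x)>0$ implies $|z^Tx|\le6\delta$. Together with a count of cells, this gives

$$\Gamma_{\delta,\gamma}(x)\le C\nu\{v:|v^Tx|\le14\delta\},\qquad\nu(\mathcal B(v,s))\le C\frac{\gamma'}\Delta\max\Big\{1,\frac s\Delta\Big\}^{d-1}. \tag{2}$$

Let $\phi_w(v)=\mathbf 1_{\{v^Tx>0\}}$. The last coordinates of the $p$ blocks of $h_x$ form the vector $x_d\xi_x$, and $x_d\ge d^{-1/2}$. Moreover, $\phi_w(-v)=1-\phi_w(v)$. So there is a subspace $W'\subset L^2(\nu)$ of dimension at most $n+1$ such that

$$\operatorname{dist}(\phi_w,W')^2\le2dt\qquad(w\in A). \tag{3}$$

**Step 2: bound an operator norm.** Divide the face into cubes $Q$ of side $\Delta$. Define $T:L^2(\nu)\to L^2(A)$ by $Ta(w)=\int\phi_wa\,d\nu$. Let $\Pi$ be the orthogonal projection in $L^2(A)$ that removes all functions that are polynomials of degree less than $d$ on each $Q$. We claim that

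$$\|\Pi T\|^2\le C\gamma'. \tag{4}$$

Take $\|a\|_{L^2(\nu)}=1$, and let $a_l$ be the harmonic components of the measure $a\nu$. For $\Lambda\ge1$, the sum $\sum_{l\le\Lambda}\|a_l\|_2^2$ is at most $C$ times the quadratic form of the heat kernel at time $\Lambda^{-2}$, evaluated at $a\nu$. By (R2) and the Schur test,

$$\sum_{l\le\Lambda}\|a_l\|_2^2\le C\Lambda^{d-1}\sup_v\nu(\mathcal B(v,1/\Lambda)).$$

The formula for $Ta$ defines a function on all of $\mathcal S$. For dyadic $\Lambda$, let $F_\Lambda$ be its part with degrees in $(\Lambda/2,\Lambda]$, including degree zero in $F_1$. By (R1) and (2),

$$\|F_\Lambda\|_2^2\le C\gamma'\max\{(\Lambda\Delta)^{-1},(\Lambda\Delta)^{-d}\}.$$

By (R4), $\|\Pi F_\Lambda\|\le C\min\{1,(\Lambda\Delta)^d\}\|F_\Lambda\|_2$, because restriction to $A$ only reduces the approximation error. Thus $\|\Pi F_\Lambda\|^2\le C\gamma'\min\{(\Lambda\Delta)^{-1},(\Lambda\Delta)^d\}$. Summing the norms over $\Lambda$ proves (4).

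Splitting $L^2(\nu)$ into $W'$ and its orthogonal complement, we obtain from (3) and (4) that

$$\int\|\Pi\phi_\cdot(v)\|^2\,d\nu(v)=\|\Pi T\|_{\rm HS}^2\le C(n+1)\gamma'+Ct\le Ct. \tag{5}$$

**Step 3: discard a boundary layer.** Divide each $Q$ into subcubes of side $\zeta\Delta$. Call a subcube *full* if $A$ occupies at least a fraction $\zeta$ of it. Let $\mathcal K_Q$ be the convex hull of the centers of the full subcubes. Let $A'$ consist of those $w\in A\cap Q$, over all $Q$, whose ball of radius $(d+1)\zeta\Delta$ lies in $\mathcal K_Q$.

A point of $(A\setminus A')\cap Q$ either lies in a subcube that is not full, or lies within $C\zeta\Delta$ of the boundary of the convex set $\mathcal K_Q$. Each kind has volume at most $C\zeta|Q|$. Hence $|A\setminus A'|\le C\zeta$.

**Step 4: count the atoms.** Say that $v$ *meets* $Q$ if $|v^Tx|\le14\delta$ for some $w\in A'\cap Q$. Since $\delta$ is small, the first $d-1$ coordinates of such a $v$ have norm at least $c$. Its hyperplane therefore passes within $C\delta\le\zeta\Delta$ of every such $w$. This has two consequences.

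First, the set of such $w$ in $Q$ has volume at most $C\eta|Q|$.

Second, each side of the hyperplane contains a vertex of $\mathcal K_Q$ at distance at least $d\zeta\Delta$ from it, and hence an entire full subcube. So each side contains volume at least $\zeta^d|Q|$ of $A\cap Q$. For any polynomial $P$, either $|P|$ or $|1-P|$ has supremum at least $1/2$ on $Q$. By (R3), $Q$ contributes at least $c\zeta^{2d^2}|Q|$ to $\|\Pi\phi_\cdot(v)\|^2$.

Combining both facts with (2) and (5),

$$\int_{A'}\Gamma_{\delta,\gamma}\,dw\le C\eta\sum_Q|Q|\,\nu\{v\text{ meets }Q\}\le C\eta\zeta^{-2d^2}t=C\zeta^2t .$$

Markov's inequality and Step 3 finish the proof. ∎

### C.2 Proof of Theorem 2

By enlarging $C$, we may assume that $p$ is large. Let $\ell=\lceil2\log_2p\rceil$ and $\delta_0=2^{-\ell}$, and let $\zeta$ be the power of $2$ in $(\ell^{-3}/2,\ell^{-3}]$. Fix a subspace $W$ of dimension at most $n$. Write $\kappa(x)=\operatorname{dist}(h_x,W)^2\le p$ and $\gamma_t=\zeta^Bt/n$.

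Discard the inputs with $|v_j^Tx|\le12\delta_0$ for some $j$. They have measure at most $C/p$, and all other inputs have $m_{z,\delta_0}(x)=0$. Also discard the exceptional sets of Proposition 4 for all dyadic $t\in[\delta_0,2p]$ and $\delta\in[\delta_0,1]$. There are $O(\ell^2)$ such pairs, so the total discarded measure is at most $C/\ell$.

Take a remaining $x$ with $\kappa(x)>0$, and let $t$ be the power of $2$ in $[\kappa(x),2\kappa(x))$. Then

$$\Gamma_{\delta,\gamma_t}(x)\le\zeta t\qquad(\delta_0\le\delta\le1).$$

For $t\ge\delta_0$, this holds by construction. For $t<\delta_0$, it follows from the case $t=\delta_0$: minority counts are integers, so $\Gamma_{\delta,\gamma_t}$ is linear in $t\in(0,\delta_0]$.

Let $a$ be the projection of $h_x$ onto $W^\perp$, divided by $\kappa(x)$. Then $a^Th_x=1$ and $\|a\|^2=1/\kappa(x)\le2/t$. Proposition 3 gives

$$1\le C\ell^2\zeta\big(2+n\zeta^{-B}a^T\Sigma a\big).$$

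For large $p$ we have $C\ell^2\zeta\le1/4$, so $a^T\Sigma a\ge2\zeta^B/n$.

Apply this to $x=X_i$ and the span $W$ of the other rows, which is independent of $X_i$. If $\operatorname{rank}H=n$, then $\kappa(X_i)>0$ and $a$ is the $i$-th column of $H^T(HH^T)^{-1}$. Hence $a^T\Sigma a=\int u_i^2$.

By Markov's inequality, with probability at least $1-C/\ell$, at most half of the $X_i$ are discarded. On that event, full rank implies $\mathcal N\ge\zeta^B\ge c(\ln p)^{-3B}$. ∎

## D Structure of the Initial Weights

From now on, $d\ge3$, $V_0$ is as in Section 4, and $n$ is large. We write $a\lessapprox b$ if $a\le CL^{C'}b$, where $C'$ is an absolute constant that does not depend on $\beta$. Only finitely many such $C'$ occur. We fix $\beta$ so small that $L^{50}$ and all these factors $L^{C'}$ are at most $k^{1/10}$. Note that

$$kr/n\asymp\omega,\qquad n/(rM)\asymp\omega,\qquad k^8\le n,\qquad\tau:=L^{20}/r\lessapprox k/n .$$

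### D.1 Decomposition of the kernel

Let $P_l$ be the projection onto the plane of circle $l$, and let $\theta_l(x)$ be the polar angle of $(e_l^Tx,e_l'^Tx)$. Then

$$v_l(\varphi)^Tx=\|P_lx\|\sin(\theta_l(x)-\varphi).$$

Along $\varphi\in(0,\pi]$, the gate thus changes only at $\theta_l(x)\bmod\pi$, which is uniformly distributed.

On a main circle, write this angle as $\frac\pi r(s+t_l(x))$ with $t_l(x)\in[0,1)$. Group the clusters into *blocks* of $L^{20}$ consecutive clusters. We say that $x$ *falls in* cluster $s$ and in the block containing it. The inputs that fall in a given cluster have measure $1/r$, and those that fall in a given block have measure $\tau$.

Split the gates of the main circles into three orthogonal parts:

1. the block means;
2. the cluster means minus the block means;
3. the gates minus the cluster means.

On each circle, parts 2 and 3 are supported on the block in which $x$ falls, and their total squared norm is at most $L^{21}$.

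On an auxiliary circle, form groups of $\lceil k/L^{20}\rceil$ consecutive neurons, the last possibly shorter. Split the gates into the group means and a remainder. The remainder is supported on one group.

Tensoring with $x$ gives a decomposition into positive semidefinite matrices,

$$K=K_0+K_1+R+K_2 .$$

Here $K_0$ comes from the block and group means, $K_1$ from part 2, $R$ from part 3, and $K_2$ from the auxiliary remainders. Counting gives

$$\operatorname{rank}K_0\le n/L^{19},\qquad\operatorname{rank}K_1\le dkr\le C\omega n,\qquad\operatorname{tr}K_2\le nM/L^{19}. \tag{6}$$

Write the kernel of $R$ as $R(x,w)=\sum_lR_l(x,w)$. Up to sign, part 3 on circle $l$ is the centered indicator of the first $j=\min\{L,\lfloor1/t_l(x)\rfloor\}$ neurons of one cluster. Two such vectors with $j\le j'$ have inner product $j(L-j')/L$. Hence $R_l(x,w)=0$ unless $x$ and $w$ fall in the same cluster, and

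$$|R_l(x,w)|\le\min\{L,\,1/t_l(x),\,1/t_l(w)\}. \tag{7}$$

Let $Z(x)=\sum_l\min\{L,1/t_l(x)\}$. For fixed $x$, both $R(x,x)$ and $Z(x)$ are sums of $k$ i.i.d. terms in $[0,L]$. Since $\Pr\{\lfloor1/t_l\rfloor=j\}=\frac1{j(j+1)}$,

$$\mathsf ER(x,x)=M,\qquad\mathsf EZ(x)\le2M,\qquad\operatorname{Var}R(x,x),\ \operatorname{Var}Z(x)\le kL^2. \tag{8}$$

### D.2 The event $\mathcal G$

Let $\rho(x,w)=\sqrt{1-(x^Tw)^2}$. For $d\ge3$ and unit vectors $x,v,v'$, we have the elementary volume bounds

$$\begin{aligned}&\mu\{w:\rho(x,w)\le s\}\le Cs^2,&&\mu\{w:|v^Tw|\le s,\ \rho(x,w)\le s'\}\le Css',\\&\Pr\{\|P_lx\|\le s\}\le Cs^2,&&\mu\{w:|v^Tw|\le s,\ |v'^Tw|\le s\}\le Cs^2/\rho(v,v').\end{aligned} \tag{9}$$

The vector $v=v_l(\theta_l(x))$ is uniform on the unit sphere of $x^\perp$, and $|v^Tw|\le|\sin(\theta_l(x)-\theta_l(w))|$. Thus

$$\Pr\{|\sin(\theta_l(x)-\theta_l(w))|\le s\}\le Cs/\rho(x,w). \tag{10}$$

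Let $J(x,w)$ be the number of main circles on which $x$ and $w$ fall in the same block. For a large constant $C$, let $\mathcal G$ be the intersection of the following events.

- **(G1)** $\iint J(J-1)\le k^2\tau^2L^2$.
- **(G2)** Every $v\in\mathcal S$ has $|v^Te_l''|\le1/k$ for at most $C\ln n$ main circles.
- **(G3)** For all $x\in\mathcal S$ and $s\ge k^{-1/2}$, at most $Cks^2\ln n$ main circles have $\|P_lx\|\le s$.
- **(G4)** $\|P_le_{l'}''\|\ge1/(kL)$ for all $l\ne l'$, and $\|P_le_{l'}''\|\ge1/L$ if both circles are auxiliary.

Then $\Pr(\mathcal G)\ge1-C/L$. Indeed, (9) and (10) give $\mathsf E\iint J(J-1)\le Ck^2\tau^2\ln n$, so Markov's inequality handles (G1). For (G2) and (G3), the counts at a fixed point are binomial with means $O(1)$ and $O(ks^2)$. Apply Chernoff's bound, with doubled thresholds, on a $(1/k)$-net and for dyadic $s$. Finally, (G4) follows from (9) and a union bound.

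**Lemma 8.** *Let $\phi_x$ be the feature vector of $R$ or of $K_1+R$. On $\mathcal G$,*

$$\|\phi_x\|^2\lessapprox k,\qquad\iint(\phi_x^T\phi_w)^2\lessapprox\frac{k^2}n,\qquad\int(a^T\phi_w)^4\lessapprox\frac kn\|a\|^4\ \text{ for all }a .$$

*Proof.* The first two bounds follow from $|\phi_x^T\phi_w|\le L^{21}J(x,w)$, $\iint J=k\tau$ and (G1).

For the third, we use an overlap argument in the style of Córdoba (1977). Let $\|a\|=1$. Identify a block $W$ with the set of inputs that fall in it, and let $a_W$ be the norm of $a$ on that block. Then $|a^T\phi_w|\le L^{21/2}F(w)$, where $F=\sum_Wa_W\mathbf 1_W$.

Choose a neuron $v_W$ in each block, so that $W\subset\{|v_W^Tw|\le\pi\tau\}$. Call $W$ and $W'$ *near* if $\rho(v_W,v_{W'})\le1/k$. Near pairs have $\mu(W\cap W')\le\tau$. By (9), other pairs have $\mu(W\cap W')\le Ck\tau^2$.

Let $a_l^2$ be the sum of $a_W^2$ over circle $l$. Let $a_{l|l'}^2$ be the same sum, restricted to blocks near some block of circle $l'$. By (G2), $\sum_{l,l'}a_{l|l'}^2\le C\ln n$. For a fixed pair of circles, the sets $W\cap W'$ are disjoint. The triangle inequality over pairs of circles therefore gives

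$$\|F^2\|_2\le\sqrt\tau\sum_{l,l'}a_{l|l'}a_{l'|l}+C\tau\sqrt k\Big(\sum_la_l\Big)^2\le C\sqrt\tau\ln n+C\tau k^{3/2}\lessapprox\sqrt{k/n}.\qquad∎$$

## E Proof of Proposition 5

**Step 1: the minimum eigenvalue.** By (9), all pairs satisfy $\rho(X_i,X_{i'})\ge1/(nL)$ with probability at least $1-C/L^2$. Given $X_i$, the variables $\min\{1/\rho(X_i,X_{i'}),nL\}$ are independent, with mean at most $C$ and variance at most $C\ln n$. By Chebyshev's inequality and a union bound, with probability at least $1-C/L$,

$$\sum_{i'\ne i}\frac1{\rho(X_i,X_{i'})}\le2nL\quad\text{for all }i .$$

Condition on such inputs, and let $s=1/(nL^2)$. Call $i$ *isolated* on an auxiliary circle if $\theta_l(X_i)$ is more than $2s$ away, modulo $\pi$, from $0$ and from every other $\theta_l(X_{i'})$. By (10), this fails with probability at most $C/L$. So every $i$ is isolated on some auxiliary circle, except with probability $n(C/L)^{k_0}\le1/L$.

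We now pair neurons across the hyperplane of $X_i$, as Ju et al. (2021) do. For $b\in\mathbb R^n$, the component of $H^Tb$ at the neuron $v_l(\varphi)$ is

$$\sum_{i'}b_{i'}\mathbf 1_{\{v_l(\varphi)^TX_{i'}>0\}}X_{i'} .$$

If $i$ is isolated, this vector is constant on each of the two intervals of length $s$ adjacent to $\theta_l(X_i)\bmod\pi$. Its two values differ by $\pm b_iX_i$, and each interval contains at least $sr_0/(2\pi)$ neurons. The intervals of different isolated indices are disjoint. Hence

$$\|H^Tb\|^2\ge\frac{sr_0}{4\pi}\|b\|^2\ge\lambda\|b\|^2 .$$

**Step 2: minority counts.** Assume $\mathcal G$, and fix $x$ and $\delta$. Consider the balls $\mathcal B(z,6\delta)$ with $z\in\mathcal Z_\delta$, and call one *mixed* if $m_{z,\delta}(x)>0$. We use three facts.

- At most $C/\|P_lx\|$ balls meet both circle $l$ and $x^\perp$.
- At most $C/\|P_le_{l'}''\|$ balls meet both circles $l$ and $l'$.
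- At most $C$ balls contain atoms of circle $l$ on both sides of $x^\perp$.

The first two hold because, for a unit vector $y$, the part of circle $l$ where $|v^Ty|\le12\delta$ consists of at most two arcs of length at most $C\delta/\|P_ly\|$. The third holds because such a ball contains one of the two zeros of $v^Tx$ on the circle.

We count the pairs consisting of a mixed ball and a main circle that meets it. By (G3), circles with $\|P_lx\|\ge k^{-1/2}$ give at most $Ck\ln n$ pairs.

There are at most $C\ln n$ other main circles. A mixed ball meeting one of them meets a circle of the first kind, or meets another of these circles or an auxiliary circle, or meets no other circle. By (G4), these circles give at most $CkL\ln^2n$ pairs. So there are at most $kL^2$ pairs in total.

A main circle has at most $CL(1+r\delta)$ atoms in a ball, and

$$\min\{CL(1+r\delta),\gamma/\delta\}\le CL(1+\sqrt{r\gamma})\le CL^5 .$$

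The minority count of a ball is at most its number of main atoms plus the minority count of its auxiliary atoms. By (G4), the latter is nonzero in at most $Ck_0^2L$ balls. Its minimum with $\gamma/\delta$ is at most $Ck_0(1+\sqrt{r_0\gamma})\le Ck_0k$. Altogether, $\Gamma_{\delta,\gamma}(x)\le CkL^7$.

**Step 3: concentration.** Apply Proposition 3 with $\delta_0\le\gamma/(2p)$ and $\ell=O(\ln n)$. For almost every $x$,

$$h_x^T(\Sigma+\gamma I)^{-1}h_x\le Cn\ln^2n/L .$$

Now apply (R5) to $Y_i=(\Sigma+\gamma I)^{-1/2}(h_{X_i}h_{X_i}^T+\gamma I)(\Sigma+\gamma I)^{-1/2}$. Except with probability $dp\,e^{-cL/\ln^2n}\le1/L$,

$$\Sigma+\gamma I\preceq\tfrac2n(H^TH+n\gamma I).$$

The last two displays give the remaining two claims. ∎

## F Proof of Proposition 6

### F.1 A self-consistent equation

The next lemma uses the leave-one-out method of Silverstein and Bai (1995). Its only inputs are the three bounds of Lemma 8.

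Fix $V_0\in\mathcal G$, let $\phi$ be as in Lemma 8, and let $z\in\{\lambda,M\}$. Define

$$G=\Big(I+z^{-1}\sum_{i=1}^n\phi_{X_i}\phi_{X_i}^T\Big)^{-1},\qquad q(x)=\phi_x^TG\phi_x,\qquad\bar q=\mathsf E_Xq,$$

$$S=(n+1)\int\frac{\phi_w\phi_w^T}{z+\bar q(w)},\qquad\tilde q(x)=\phi_x^T(I+S)^{-1}\phi_x .$$

Let $K^\phi$ be the Gram matrix of $\phi_{X_0},\dots,\phi_{X_n}$. The Schur complement formula gives

$$\big[(K^\phi+zI)^{-1}\big]_{00}=\frac1{z+q(X_0)}. \tag{11}$$

**Lemma 9.** *We have $\sup_x\operatorname{Var}_Xq(x)\lessapprox k$ and $\int|\bar q-\tilde q|\lessapprox\sqrt k$.*

*Proof.* Let $G_i$ be defined like $G$, without sample $i$. By the Sherman–Morrison formula, removing that sample changes $q(x)$ by at most $(\phi_x^TG_i\phi_{X_i})^2/z$. By (R6) and Lemma 8,

$$\operatorname{Var}q(x)\lessapprox n\cdot k^{-2}\cdot\frac kn\cdot k^2=k .$$

Let $G_+$ be defined like $G$, with $X_0$ included. Take expectations in $G_+G_+^{-1}=I$, and use Sherman–Morrison and exchangeability:

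$$I=\mathsf EG_++(n+1)\,\mathsf E\int\frac{G\phi_w\phi_w^T}{z+q(w)} .$$

It follows that

$$I-\mathsf EG\,(I+S)=-\mathsf E\int\frac{G\phi_w\phi_w^TG}{z+q(w)}+(n+1)\,\mathsf E\int G\phi_w\phi_w^T\,\frac{\bar q(w)-q(w)}{(z+q(w))(z+\bar q(w))}.$$

Multiply by $\phi_x^T$ on the left and by $(I+S)^{-1}\phi_x$ on the right. The left side becomes $\tilde q(x)-\bar q(x)$.

Let $\Sigma_\phi=\int\phi_w\phi_w^T$. For every matrix $A$ of norm at most one,

$$\iint(\phi_x^TA\phi_w)^2=\operatorname{tr}(A\Sigma_\phi A^T\Sigma_\phi)\le\|\Sigma_\phi\|_F^2\lessapprox k^2/n .$$

Cauchy–Schwarz now gives

$$\int|\tilde q-\bar q|\le\Big(\frac1z+\frac{n+1}{z^2}\sup_w\sqrt{\operatorname{Var}q(w)}\Big)\|\Sigma_\phi\|_F^2\lessapprox\sqrt k.\qquad∎$$

In the rest of this appendix, all expectations and probabilities include the factor $\mathbf 1_{\mathcal G}$.

### F.2 Proof of part (i)

Take the features of $R$ and $z=\lambda$. Let $\Theta^R=(R+\lambda I)^{-1}$.

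**Step 1: the diagonal.** Put $b=1/(\lambda+\bar q)$. Cauchy–Schwarz gives $\tilde q(x)\ge\|\phi_x\|^4/\phi_x^T(I+S)\phi_x$, that is,

$$\frac1{\tilde q(x)}\le\frac1{R(x,x)}+\frac{n+1}{R(x,x)^2}\int R(x,w)^2\,b(w). \tag{12}$$

Call $x$ *typical* if $|R(x,x)-M|\le\omega M$ and $Z(x)\le3M$. By (8), the other inputs have expected measure $\lessapprox1/k$. By (7),

$$\sum_l\int R_l(x,w)^2d\mu(w)\le\frac{2Z(x)}r,\qquad R^2\le\sum_lR_l^2+L^2J(J-1).$$

Let $\mathcal Q$ have the kernel $2nM^{-2}\sum_lR_l(x,w)^2$ when $x$ and $w$ are both typical, and zero otherwise. Its row integrals are at most $12n/(rM)\le C\omega$. Using (12) at typical $x$, and $b\le1/\lambda$ elsewhere, we get

$$b\le\frac{1+2\omega}M+\mathcal Qb+e,\qquad\mathsf E\int|e|\lessapprox k^{-3/2}.$$

The error $e$ has three sources. Replacing $\bar q$ by $\tilde q$ costs $\lambda^{-2}\int|\bar q-\tilde q|\lessapprox k^{-3/2}$. Atypical $x$ or $w$ cost $\lessapprox k^{-2}$, since $Z\le kL$. The term $J(J-1)$ costs $\lessapprox k/n$ by (G1).

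Lemma 7, Lemma 9 and (11) now give $\mathsf E(M\Theta^R_{00}-1-C\omega)_+\lessapprox k^{-1/2}$. In the other direction, $\Theta^R_{00}\ge1/(\lambda+R(X_0,X_0))$. Hence

$$\Pr\{|M\Theta^R_{00}-1|>C\omega\}\lessapprox k^{-1/2},\qquad\mathsf E\operatorname{tr}\Theta^R\le2n/M. \tag{13}$$

**Step 2: the off-diagonal entries.** Let $\Phi$ have rows $\phi_{X_1}^T,\dots,\phi_{X_n}^T$. Row $0$ of $\Theta^R$ is $\Theta^R_{00}\,(1,-u^R(X_0)^T)$, where $u^R(x)=(\Phi\Phi^T+\lambda I)^{-1}\Phi\phi_x$. We have

$$\int\|u^R\|^2=\operatorname{tr}(\Sigma_\phi A),\qquad A=\Phi^T(\Phi\Phi^T+\lambda I)^{-2}\Phi .$$

Here $\|A\|_F\le\sqrt n/\lambda$, and $\operatorname{tr}A\le\operatorname{tr}\Theta^R$ by eigenvalue interlacing.

Split $\Sigma_\phi$ into submatrices indexed by pairs of circles. By (7) and the Schur test with the function $t_l^{-1/2}$, each diagonal submatrix has norm at most $4/r$. By (G1), the rest has squared Frobenius norm $\sum_{l\ne l'}\iint R_lR_{l'}\lessapprox k^4/n^2$, so it contributes $\lessapprox k/\sqrt n$ to the trace. Thus

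$$\mathsf E\int\|u^R\|^2\le\frac{8n}{rM}+o(\omega)\le C\omega .$$

The exceptional event in (13) contributes $\lessapprox k^{-1/2}$ to the expected squared norm of row $0$ of $M\Theta^R-I$, because $\|M\Theta^R\|\le M/\lambda\lessapprox1$. By exchangeability,

$$\mathsf E\|M\Theta^R-I\|_F^2\le C\omega n .$$

**Step 3: pass from $R$ to $K$.** Write $(M/(s+\lambda)-1)^2=F_1(s)+F_2(s)$, where

$$F_1(s)=\Big(\frac M{s+\lambda}-1\Big)_+^2,\qquad F_2(s)=\Big(1-\frac M{s+\lambda}\Big)_+^2 .$$

Since $F_1$ is nonincreasing and $K\succeq R$, we have $\operatorname{tr}F_1(K)\le\operatorname{tr}F_1(R)$. The function $F_2$ is nondecreasing, at most one, and $(2/M)$-Lipschitz. By interlacing,

$$\operatorname{tr}F_2(K)\le\operatorname{tr}F_2(R)+\frac{2\operatorname{tr}K_2}M+\operatorname{rank}(K_0+K_1).$$

Part (i) follows from (6). ∎

### F.3 Proof of part (ii)

Take the features $\phi=(\phi^l)_l$ of $K_1+R$ and $z=M$. We use the identity $\phi^T(I+AA^*)^{-1}\phi=\min_b\{\|\phi-Ab\|^2+\|b\|^2\}$. It shows that every bounded function $\psi$ satisfies

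$$\tilde q(x)\le\Big\|\phi_x-\int\psi(w)\phi_w\Big\|^2+\frac1n\int\psi^2\,(M+\bar q). \tag{14}$$

**Step 1: a test function for one circle.** Suppose $\theta_l(x)\in\frac\pi r[s,s+1)$, now with $s\in\{0,\dots,2r-1\}$. Let $U_l$ be the set of $w$ with $\theta_l(w)\in\frac\pi r(s+\frac12,s+1)$. It has measure $1/(4r)$. Define

$$\psi_l(w)=4rd\cdot x^T\big(I-\tfrac12P_l\big)w\cdot\mathbf 1_{U_l}(w).$$

Given $\theta_l(w)$, the second moment of $w$ is $\frac2d\hat e\hat e^T+\frac1d(I-P_l)$, where $\hat e$ is the unit vector of the plane at that angle. Hence $\int\psi_l(w)w=x+O(1/r)$.

The gates of circle $l$ are constant on $U_l$. They differ from the gates of $x$ in at most $\min\{L,1/t_l(x)\}$ places. Therefore

$$\sum_l\Big\|\phi^l_x-\int\psi_l(w)\phi^l_w\Big\|^2\le4Z(x). \tag{15}$$

**Step 2: interference between circles.** For $l'\ne l$, average over circle $l$ and use (10):

$$\mathsf E\Big\|\int\psi_{l'}(w)\phi^l_w\Big\|^2\lessapprox r^2\,\mathsf E_{\rm all}\iint_{U_{l'}\times U_{l'}}\min\Big\{1,\frac\tau{\rho(w,w')}\Big\}\lessapprox\sqrt\tau .$$

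Here $\mathsf E_{\rm all}$ omits the factor $\mathbf 1_{\mathcal G}$. For the last bound, split at $\rho=\sqrt\tau$ and use (9), noting that $U_{l'}$ lies in a slab of width $C/r$. Consequently,

$$\mathsf E\sum_l\Big\|\sum_{l'\ne l}\int\psi_{l'}(w)\phi_w^l\Big\|^2\lessapprox k^3\sqrt\tau\lessapprox1. \tag{16}$$

**Step 3: close the equation.** Take $\psi=\sum_l\psi_l$. Let $J_1(x,w)\le J(x,w)$ count the main circles on which $x$ and $w$ fall in the same cluster. Then $\psi^2\le Cr^2\big(J_1+J(J-1)\big)$.

The kernel $\mathcal Q=Cr^2J_1/n$ has row integrals $Ckr/n\le1/2$. By (G1) and $\bar q\lessapprox k$, the term $J(J-1)$ contributes $\lessapprox k^3/n$ to (14), after integration over $x$. Combining (14)–(16), (8) and Lemma 9,

$$\bar q\le CM+\mathcal Q\bar q+e,\qquad\mathsf E\int|e|\lessapprox\sqrt k .$$

Let $\Theta'=(K_1+R+MI)^{-1}$. By Lemma 7, Lemma 9 and (11), there is a constant $c_0>0$ such that

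$$\Pr\{M\Theta'_{00}<2c_0\}\lessapprox k^{-1/2}.$$

**Step 4: restore $K_0$ and $K_2$.** The matrix $\Theta''=(K+MI)^{-1}$ satisfies $\Theta''\preceq\Theta$ and $\Theta''\preceq\Theta'$. By (6),

$$M\operatorname{tr}(\Theta'-\Theta'')\le\operatorname{rank}K_0+\frac{\operatorname{tr}K_2}M\le\frac{2n}{L^{19}} .$$

By exchangeability and Markov's inequality, $M(\Theta'_{00}-\Theta''_{00})>c_0$ has probability at most $CL^{-19}$. Together with Step 3, this proves part (ii). ∎

## G Proof of Theorem 1

Let $\mathcal E$ be the event of Proposition 5. We bound the two terms of (1).

**Step 1: the noise gain.** Let $u_\lambda(x)=(HH^T+\lambda I)^{-1}Hh_x$. On $\mathcal E$ we have $(HH^T)^{-2}\preceq4(HH^T+\lambda I)^{-2}$, so

$$\mathcal N\le4\int\|u_\lambda\|^2 .$$

Row $0$ of $\Theta$ is $\Theta_{00}\,(1,-u_\lambda(X_0)^T)$. Let $\Omega$ be the set of values of $X_0$ for which $M\Theta_{00}<c_0$. By Proposition 6(i) and exchangeability,

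$$\mathsf E\Big[\mathbf 1_{\mathcal G}\int_{\Omega^c}\|u_\lambda\|^2\Big]\le c_0^{-2}\,\mathsf E\Big[\mathbf 1_{\mathcal G}\sum_{i=1}^n(M\Theta_{0i})^2\Big]\le C\omega .$$

To treat $\Omega$, let $(s_j,a_j)$ be the $n$ nonzero eigenvalues and unit eigenvectors of $H^TH$. Put

$$b_j=\frac1{s_j+n\gamma}\int_\Omega(a_j^Th_x)^2 .$$

On $\mathcal E$, Proposition 5 gives $b_j\le2/n$ and $\sum_jb_j\le\mu(\Omega)$. Hence

$$\int_\Omega\|u_\lambda\|^2=\sum_jb_j\frac{s_j(s_j+n\gamma)}{(s_j+\lambda)^2}\le\mu(\Omega)+n\gamma\sqrt{\frac{2\mu(\Omega)}n}\;\big\|(HH^T+\lambda I)^{-1}\big\|_F .$$

By interlacing, the last norm is at most $\|\Theta\|_F$. Proposition 6 gives

$$\mathsf E[\mathbf 1_{\mathcal G}\|\Theta\|_F^2]\le Cn/M^2,\qquad\mathsf E[\mathbf 1_{\mathcal G}\,\mu(\Omega)]\le CL^{-19}.$$

Since $n\gamma\le ML^8$, Cauchy–Schwarz bounds the expected contribution of $\Omega$ by $CL^{8-19/2}\le C\omega$. Thus $\mathsf E[\mathbf 1_{\mathcal E}\mathcal N]\le C\omega$, which gives Term 2.

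**Step 2: the bias.** We use the pseudo ground-truth of Ju et al. (2021). Define $a^*\in\mathbb R^{dp}$ by

$$a^*[j]=\frac1{krL}\int\mathbf 1_{\{v_j^Tz>0\}}\,z\,dg(z)$$

for neurons on the main circles, and by $a^*[j]=0$ otherwise. Then $\|a^*\|^2\le\|g\|_1^2/(krL)$.

For almost every $x$, the value $h_x^Ta^*$ is an average of $k$ i.i.d. terms that are bounded by $\|g\|_1$ and have mean $f(x)$. So $e(x)=f(x)-h_x^Ta^*$ satisfies $\mathsf Ee(x)^2\le\|g\|_1^2/k$.

Let $\hat a$ be the min $\ell_2$-norm solution for the noiseless labels, and let $\mathbf e=(e(X_i))_{i\le n}$. On $\mathcal E$,

$$H(\hat a-a^*)=\mathbf e,\qquad\|\hat a-a^*\|^2\le\|a^*\|^2+\|\mathbf e\|^2/\lambda .$$

By Proposition 5,

$$\int(h_x^T\hat a-f)^2\le2\int e^2+\frac4n\|\mathbf e\|^2+4\gamma\Big(\|a^*\|^2+\frac{\|\mathbf e\|^2}\lambda\Big).$$

Since $\gamma/\lambda=L^{51}/n$, the expectation of the right side is $\lessapprox\|g\|_1^2/k$. It is therefore at most $C\|g\|_1^2n^{-\alpha/2}$, which gives Term 1. ∎
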